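# Group manipulation in random assignment without SD-efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random assignment with $n\ge2$ agents who have strict preferences and receive $c$ objects each. Aziz (2014) showed that anonymity, neutrality, SD-efficiency and weak SD group-strategyproofness are incompatible. We prove that ex post efficiency already causes the impossibility if $n$ is composite, if $c\ge3$, or if $n=c=2$. If $n$ is even and $c\ge2$, or if $c$ exceeds the least prime factor of $n$, even unanimity causes it: a rule with the other three properties never returns a deterministic assignment. For all $n,c\ge2$, every unanimous and SD envy-free rule can be manipulated by at most two agents. Two constructions limit further improvement. For two agents, ex post efficiency becomes attainable once neutrality is dropped. For three agents with single-unit demands, all four original axioms are compatible.

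## 1 Introduction

A random assignment rule turns rankings of objects into probabilities of receiving them. Agents compare the results by stochastic dominance (SD). A rule is *weakly SD group-strategyproof* if no coalition can misreport so that every member obtains a strictly SD-better allocation. This condition excludes only those manipulations that pay off whatever the members' cardinal utilities are.

Aziz (2014), in work later published as Aziz and Kasajima (2017), proved two impossibilities for anonymous, neutral and SD-efficient rules. With multi-unit demands such a rule can be manipulated by an individual, and with single-unit demands by a group. He pointed to random priority as evidence that SD-efficiency cannot be relaxed to ex post efficiency. This settles the matter for individuals. It does not settle it for groups, because random priority is itself group manipulable (Zhang, 2019).

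Two earlier impossibilities for groups do use ex post efficiency. Bade (2016) combines it with equal treatment of equals, but needs a stronger notion of group-strategyproofness. Zhang (2019) uses the weak notion, together with equal treatment of equals, equal total assignment and *uniform-head fairness*; see also Zhang (2020). The last axiom requires equal division of any initial segment common to all rankings. It does not follow from anonymity and neutrality, as our three-agent rule shows.

For SD envy-free rules, Kojima (2009) showed that SD-efficiency conflicts with weak strategyproofness under multi-unit demands. Basteck and Ehlers (2023) showed that unanimity conflicts with full SD-strategyproofness under single-unit demands. Aziz (2014) put forward multi-unit-eating probabilistic serial as a way to combine unanimity, envy-freeness and weak strategyproofness.

**Contributions.** We show that much weaker efficiency axioms suffice for the group impossibility.

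- Ex post efficiency suffices if $n$ is composite, if $c\ge3$, or if $n=c=2$ (Theorem 1). This includes the four-agent, single-unit setting of Aziz's proof.
- If $n$ is even and $c\ge2$, or if $c$ exceeds the least prime factor of $n$, it suffices that the rule returns a deterministic assignment at one profile (Theorem 2).
- With SD envy-freeness in place of anonymity and neutrality, unanimity suffices for all $n,c\ge2$, and coalitions of at most two agents are enough (Theorem 3).

Theorems 1 and 2 use coalitions of any size, whereas Aziz's proof uses pairs. For $c=1$ and $n$ divisible by four, coalitions of at most four agents suffice (Proposition 1).

We then construct rules showing that unanimity does not suffice when $c=1$, that neutrality cannot be dropped when $n=2$, and that Theorem 1 fails for $n=3$ and $c=1$.

From Aziz (2014) we take the ideas of cloning agents and of fixing outcomes by symmetry. The profile with two reversed pairs goes back to Bogomolnaia and Moulin (2001). That anonymity and neutrality lead to divisibility conditions is familiar from voting (Moulin, 1983). Our main step is to observe that, at a symmetric profile, a joint deviation by all agents can do the work of SD-efficiency.

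## 2 Preliminaries

**Random assignment problem.** There is a set $N$ of $n\ge2$ agents and a set $O$ of $m=nc$ objects. A profile $P$ specifies a strict order on $O$ for each agent, written best first. A *random assignment* $p$ is a nonnegative $n\times m$ matrix with row sums $c$ and column sums $1$. Row $p(i)$ is the allocation of agent $i$. An assignment is *discrete* if all entries are $0$ or $1$. For a vector $s$ and $X\subseteq O$, write $s(X)=\sum_{o\in X}s(o)$.

An *upper set* of an order is an initial segment of it. A vector $s$ *dominates* $s'$ if $s(U)\ge s'(U)$ for every upper set $U$, and does so *strictly* if also $s\ne s'$.

A rule $f$ maps profiles to random assignments. It is *anonymous* if renaming agents permutes the rows accordingly, and *neutral* if renaming objects permutes the columns accordingly. For a permutation $\gamma$ of $O$, the order $\gamma R$ arises from $R$ by replacing each $o$ with $\gamma o$.

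**Envy-freeness.** A rule is *SD envy-free* if each agent's allocation always dominates every other allocation under his order.

**Economic efficiency.** An assignment is *SD-efficient* if no other assignment dominates it for all agents. It is *ex post efficient* if it is a convex combination of SD-efficient discrete assignments. A rule has either property if all its outcomes do. A rule is *unanimous* if it gives everyone his best $c$ objects whenever these sets are disjoint. Each of these three properties implies the next.

**Strategyproofness.** A nonempty coalition $S\subseteq N$, possibly $N$ itself, *manipulates* $f$ at $P$ if some joint misreport gives every member an allocation that strictly dominates his truthful one. A rule is *weakly SD group-strategyproof* if this never happens.

## 3 General impossibilities

Let $\Gamma$ be a group of permutations of $O$ whose order $g\ge2$ divides $n$, and let $R$ be an order. In the *symmetric profile* $P(\Gamma,R)$, the agents form $g$ teams of equal size, and the members of team $\gamma\in\Gamma$ report $\gamma R$.

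Suppose $f$ is anonymous and neutral. Then teammates receive equal allocations. Let $s_\gamma$ be the total allocation of team $\gamma$. Renaming objects by $\gamma$ only permutes the teams, so
$$s_{\gamma\beta}(\gamma o)=s_\beta(o)\qquad(\beta,\gamma\in\Gamma,\ o\in O).\tag{1}$$

Call $\Gamma$ *admissible* if each of its orbits has size $1$ or $g$. In that case let $F$ be the set of fixed objects, and let $B$ consist of the $R$-best object of each orbit of size $g$. The sets $\gamma B$ partition $O\setminus F$. The assignment $p^*(\Gamma,R)$ gives team $\gamma$ all of $\gamma B$ and a share $1/g$ of each fixed object, divided equally among its members.

**Lemma 1.** *Let $f$ be anonymous, neutral and weakly SD group-strategyproof, and let $\Gamma$ be admissible. If $f$ returns $p^*(\Gamma,R)$ at some profile, then it does so at $P(\Gamma,R)$.*

*Proof.* Consider the outcome at $P(\Gamma,R)$. By (1), each team receives $1/g$ of each fixed object. If $o$ lies in an orbit $\Omega$ of size $g$, then
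$$s_{\mathrm{id}}(\Omega)=\sum_\gamma s_{\mathrm{id}}(\gamma^{-1}o)=\sum_\gamma s_\gamma(o)=1.$$
By (1), every team holds one unit of $\Omega$. Thus $p^*(\Gamma,R)$ arises by moving each team's unit in each such orbit to its best object there. If this changes one team's allocation, then by (1) it changes every team's allocation, and all agents strictly gain. The coalition $N$ could then manipulate. ∎

**Lemma 2.** *Let $f$ be anonymous, neutral and ex post efficient, and let $\Gamma$ be admissible. Then $f$ returns $p^*(\Gamma,R)$ at some profile.*

*Proof.* Let $\widetilde R$ rank $B$ first, then $F$, then the rest. At $P(\Gamma,\widetilde R)$, team $\gamma$ prefers its *own* objects $\gamma B$ to the fixed objects, and prefers these to the remaining, *foreign*, objects. We claim that every SD-efficient discrete assignment gives each team all its own objects.

Suppose not, and call a team *deficient* if it lacks one of its own objects. A team holds $m/g\ge|B|$ objects, so a deficient team holds a fixed or a foreign object.

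If some deficient team holds a fixed object, exchange it for one of that team's missing objects. The latter is foreign to its holder, so both agents involved gain.

Otherwise every deficient team holds a foreign object, whose owner is also deficient. Hence there is a cycle of teams, each holding an object owned by the next. Let the holders pass these objects along the cycle. Each trades a foreign object for one owned by his team, and so gains.

Both cases contradict efficiency, which proves the claim. By (1), the fixed objects are divided equally, so the outcome is $p^*(\Gamma,R)$. ∎

**Theorem 1.** *Suppose $n$ is composite, or $c\ge3$, or $n=c=2$. Then no rule is anonymous, neutral, ex post efficient and weakly SD group-strategyproof.*

*Proof.* By Lemmas 1 and 2, such a rule returns $p^*(\Gamma,R)$ at $P(\Gamma,R)$ for every admissible $\Gamma$. Under the hypothesis, either $n$ has a divisor $k\ge2$ with $m\ge3k$, or $n$ is even and $m=4$.

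In the first case, name the objects $a_0,\dots,a_{k-1}$ and $b_0,\dots,b_{k-1}$, and let $F$ be the nonempty set of remaining objects. Fix $x\in F$ and put
$$R:\ a_0,\ b_0,\dots,b_{k-1},\ F,\ a_1,\dots,a_{k-1},$$
with $F$ in any order. Define
$$\rho=(a_0\,a_1\cdots a_{k-1})(b_0\,b_1\cdots b_{k-1}),\qquad
\tau=(a_0\,b_1\cdots b_{k-1})(x\,a_1\cdots a_{k-1}).$$
Each generates an admissible group of order $k$.

Let the true order of team $i\in\{0,\dots,k-1\}$ be $\rho^iR$. This team receives $a_i$, $b_i$, and $1/k$ of each object in $F$.

Now let each team $i\ge1$ report $\tau^iR$, while team $0$ still reports $R$. The $R$-best objects in the two cycles of $\tau$ are $a_0$ and $x$. Team $i\ge1$ therefore receives $\tau^ia_0=b_i$, $\tau^ix=a_i$, and $1/k$ of each object in $(F\setminus\{x\})\cup\{b_0\}$. It has traded its share of $x$ for an equal share of $b_0$. Since $\rho^iR$ ranks $b_0$ above $x$, every deviating agent strictly gains.

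In the second case, take two teams and $R:z,a,x,y$. Let the true order of team $1$ be $\rho R:y,a,x,z$, where $\rho=(z\,y)$. It receives $y$ and half of each of $a$ and $x$. By reporting $\tau R$ for $\tau=(z\,a)(x\,y)$, it receives $y$ and $a$, which is strictly better. ∎

The size of the manipulating coalition need not grow with $n$.

**Proposition 1.** *If $c=1$ and $4$ divides $n$, then every anonymous, neutral and ex post efficient rule can be manipulated by at most four agents.*

*Proof.* Suppose not. Split $O$ into four-element sets, one of which is $\{z,a,x,y\}$. Let $\tau=(z\,a)(x\,y)$ and $\pi=(y\,a)(x\,z)$, and let them act in the same way on each of the other sets. They generate a group of order four that is transitive on each set.

For each of the other sets, choose an order whose best object lies in it, and let four *passive* agents report the images of this order under the group. The remaining four agents form teams $0$ and $1$ of size two, with true orders $R:z,a,x,y,\dots$ and $R':y,a,x,z,\dots$.

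Consider the profile in which team $1$ reports $\tau R$. Renaming objects by $\tau$ exchanges the teams and permutes the passive agents. The team totals thus satisfy $s_1(\tau o)=s_0(o)$, and so
$$s_0(\{z,a\})=s_0(z)+s_1(z)\le1.$$
Hence the bundle $\{z,x\}$ dominates $s_0$ under $R$, and $\{a,y\}$ dominates $s_1$ under $\tau R$. Either both relations are strict or both are equalities.

The four agents can secure these bundles, equally divided within teams, by making common reports within each team that rank its bundle first. Indeed, the two bundles and the passive agents' best objects then partition $O$, and the cycle argument of Lemma 2 applies. So both relations are equalities.

Team $1$ can therefore obtain its two truly best objects by misreporting. It must then obtain them at the true profile, and in particular it holds all of $a$. The same argument with $\pi$ and $R'$ shows that team $0$ holds all of $a$, a contradiction. ∎

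With multi-unit demands, almost no efficiency is needed.

**Theorem 2.** *Suppose $n$ is even and $c\ge2$, or $c$ exceeds the least prime factor of $n$. Then an anonymous, neutral and weakly SD group-strategyproof rule never returns a discrete assignment. In particular, it is not unanimous.*

*Proof.* Suppose the rule returns a discrete assignment. By neutrality, it returns every discrete assignment at some profile.

Let $k$ be the least prime factor of $n$, and write $O=O_0\times\mathbb Z_{n/k}$ with $|O_0|=kc$. Given an order $R$ on $O_0$, fix an order $\widehat R$ on $O$ that begins with $O_0\times\{0\}$, ranked by $R$. For a permutation $\rho$ of $O_0$ of order $k$, the maps
$$(o,t)\mapsto(\rho^io,\,t+s),\qquad (i,s)\in\mathbb Z_k\times\mathbb Z_{n/k},$$
form a group $\Gamma_\rho$ of order $n$. Write $P_\rho=P(\Gamma_\rho,\widehat R)$. Its teams are single agents $(i,s)$. Agent $(i,s)$ ranks $O_0\times\{s\}$ first, according to $\rho^iR$. The reports of the agents $(0,s)$ do not depend on $\rho$.

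Lemma 1 gives the following fact.

> $(*)$ If all cycles of $\rho$ have length $k$, and $B$ consists of their $R$-best objects, then agent $(i,s)$ receives $\rho^iB\times\{s\}$ at $P_\rho$.

We find $R$, $\rho$ and $\tau$ such that all agents $(i,s)$ with $i\ne0$ strictly gain by moving from $P_\rho$ to $P_\tau$.

*Case $k=2$ and $c\ge2$.* Let
$$R:\ z_1,\dots,z_{c-1},\ a,\ x,\ y_1,\dots,y_{c-1},$$
$$\rho=\prod_{j\ge1}(z_j\,y_j),\qquad \tau=(z_1\,a)(x\,y_1)\prod_{j\ge2}(z_j\,y_j).$$
At $P_\rho$, agents $(0,s)$ and $(1,s)$ have equal shares of $(a,s)$ by (1). So agent $(1,s)$ does not receive his best $c$ objects $\{y_1,\dots,y_{c-1},a\}\times\{s\}$ in full. At $P_\tau$ he does, by $(*)$.

*Case $k\ge3$ and $c\ge k+1$.* Let $O_0=\{o_i^j: i\in\mathbb Z_k,\ 1\le j\le c\}$ and $\rho o_i^j=o_{i+1}^j$. Let $R$ begin with the *listed* objects
$$o_0^1,\quad o_0^2,\ o_{-1}^2,\quad o_0^3,\ o_{-1}^3,\quad\dots,\quad o_0^c,\ o_{-1}^c .$$
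By $(*)$, the bundles at $P_\rho$ are copies of $B_i=\{o_i^1,\dots,o_i^c\}$.

Form new bundles $B_i'$ by moving $o_i^{i+2}$ from bundle $i$ to bundle $i+1$ modulo $k$, for $i=0,\dots,k-1$. For $i\ge1$, this replaces $o_i^{i+2}$ by $o_{i-1}^{i+1}$. That is an improvement under $\rho^iR$, because $R$ ranks $o_{-1}^{i+1}$ above $o_0^{i+2}$.

For each $i\ge1$, there is a bijection $\varphi_i:B_0'\to B_i'$ that sends every object to an $R$-worse one. All objects in $B_0'$ are listed, so it suffices to match the listed objects of $B_i'$ with distinct better objects of $B_0'$.

- The only listed object of $B_1'$ is $o_0^2$. Match it with $o_0^1$.
- For $1<i<k-1$, the bundle $B_i'$ has no listed object.
- In $B_{k-1}'$, match $o_{-1}^2$ with $o_0^1$, and each other listed object $o_{-1}^j$ with $o_0^j$.

Let $\tau$ have the cycles $(o\ \varphi_1(o)\cdots\varphi_{k-1}(o))$ for $o\in B_0'$. By $(*)$, the bundles at $P_\tau$ are copies of the $B_i'$, as required. ∎

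Envy-freeness removes the divisibility conditions and makes pairs sufficient.

**Theorem 3.** *For all $n\ge2$ and $c\ge2$, every unanimous and SD envy-free rule can be manipulated by at most two agents.*

*Proof.* Suppose not. Let $Z=\{z_1,\dots,z_{c-1}\}$, $Y=\{y_1,\dots,y_{c-1}\}$ and $A=Z\cup Y\cup\{a,x\}$. Agents $3,\dots,n$ rank pairwise disjoint $c$-element subsets of $O\setminus A$ first. The true orders of the other two agents begin with
$$1:\ z_1,a,z_2,\dots,z_{c-1},x,Y,\qquad 2:\ y_1,a,y_2,\dots,y_{c-1},x,Z.$$

Let $P'$ be the profile in which agent 2 instead ranks $a,z_1,y_1,\dots,y_{c-1}$ first, followed by the rest of $A$. Let $p$ be its outcome. Both $\{z_1,a\}$ and $A$ are upper sets for both agents at $P'$. Envy-freeness gives
$$p(1)(\{z_1,a\})=p(2)(\{z_1,a\})\le1,\qquad p(1)(A)=p(2)(A).$$
For $2\le j\le c+1$, each of the two agents thus holds at most $j-1$ units of his best $j$ objects at $P'$. It follows that, at $P'$, the bundle $Z\cup\{x\}$ dominates $p(1)$ and the bundle $Y\cup\{a\}$ dominates $p(2)$.

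By unanimity, the pair can obtain these bundles by ranking them first. Hence one of the two already holds his bundle in $p$. Since $p(1)(A)=p(2)(A)$, the other holds the rest of $A$.

Agent 2 can therefore obtain his truly best bundle $Y\cup\{a\}$ by misreporting. So he receives all of $a$ at the true profile. Exchanging the roles of the two agents, so does agent 1, a contradiction. ∎

## 4 Weakly group-strategyproof rules

We now give three rules that limit how far the impossibilities can be strengthened.

### 4.1 Unanimity with single-unit demands

Theorems 2 and 3 fail for $c=1$, and in that case unanimity cannot replace ex post efficiency in Theorem 1.

**Proposition 2.** *For $c=1$ and every $n$, some rule is anonymous, neutral, SD envy-free, unanimous and weakly SD group-strategyproof.*

*Proof.* Give everyone his best object if these objects are distinct, and return the uniform assignment otherwise. The first four properties are immediate. A manipulation would have to lead from the uniform assignment to a discrete one. A single object dominates the uniform allocation only if it is the agent's best. So every member reports his true best object first, and the outcome remains uniform. ∎

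### 4.2 Two agents without neutrality

Aziz (2014) asked whether his impossibilities need neutrality. Our Theorems 1 and 2 do need it when $n=2$.

**Theorem 4.** *For $n=2$ and every $c$, some rule is anonymous, ex post efficient and weakly SD group-strategyproof.*

*Proof.* We identify an assignment with the row of agent 1. Let $T_i$ be the set of the best $c$ objects of agent $i$, and put $C=T_1\cap T_2$ and $D=O\setminus(T_1\cup T_2)$.

A *picking sequence* gives each agent $c$ turns, at each of which he takes his best remaining object. Its outcome is SD-efficient: by induction on the turns, an assignment that dominates it for both agents gives each object wholly to its picker.

Let $L$ be the average outcome of all $M=\binom{2c}{c}$ sequences. Let $RP$ (random priority) be the average outcome of $1^c2^c$ and $2^c1^c$. These two outcomes are $\mathbf 1_{T_1}$ and $\mathbf 1_{O\setminus T_2}$, and their difference is $\mathbf 1_C-\mathbf 1_D$.

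The *signature* $\theta(P)$ is $(T_1,T_2)$ if $T_1\ne T_2$, and is the ordered pair of reported orders otherwise. Put $\eta=1/(8c)$. To each signature assign a number $\delta(u,v)=-\delta(v,u)$ of absolute value below $\eta/(2cM)$. Choose these so that $1$ and the numbers $|\delta(u,v)|$, one for each unordered pair with $u\ne v$, are linearly independent over $\mathbb Q$. Define
$$f(P)=\delta(\theta(P))(\mathbf 1_C-\mathbf 1_D)+
\begin{cases}RP(P)&\text{if }T_1\ne T_2,\\ (1-\eta)RP(P)+\eta L(P)&\text{if }T_1=T_2.\end{cases}$$

The rule is anonymous and depends only on the signature. The first term shifts weight $|\delta|$ between two sequences that each have weight at least $(1-\eta)/2$. Hence $f$ is ex post efficient.

*One agent.* By anonymity it suffices to consider a misreport by agent 1. Let $T_1'$ be its set of best $c$ objects.

If $T_1'\ne T_1$, his share of $T_1$ under $RP$ falls by at least $1/2$. At each profile, $f$ and $RP$ differ on this set by less than $2c\eta=1/4$. So his share of $T_1$ also falls under $f$. If $T_1'=T_1\ne T_2$, nothing changes.

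Suppose $T_1'=T_1=T_2$, so that $RP$ is unchanged. Let $j$ be the first position at which the two reports differ. Let $o$ be his true $j$th object and $U$ the set of his true best $j$ objects.

In any picking sequence, the two runs agree until agent 1 has a turn with none of $U\setminus\{o\}$ left. At that turn, truthful reporting takes $o$ if it remains. So the misreport never yields more objects of $U$. It yields fewer in at least one sequence:

- If $j\le c$, use $1^j2^c1^{c-j}$. After the misreport, agent 2 takes $o$.
- If $j>c$, use $2^{j-c}1^c2^{2c-j}$. The last pick of agent 1 is his reported $j$th object, so he misses $o$.

The term $\eta L$ thus loses at least $\eta/M$ on $U$. The $\delta$-term changes by less than $\eta/M$ on $U$. Hence the misreport is not a manipulation.

*Both agents.* Suppose both strictly gain by moving from $p=f(P)$ to $q=f(P')$. Then their true orders differ, and $C\ne\emptyset$ at $P$.

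The vector $p$ equals $1$ on $T_1\setminus T_2$ and $0$ on $T_2\setminus T_1$. So $q(T_1)\ge p(T_1)$ gives $q(C)\ge p(C)$, while $q(T_2)\le p(T_2)$ gives $q(C)\le p(C)$. Thus
$$r+|C|\,\delta(\theta(P))=p(C)=q(C)=r'+\ell\,\delta(\theta(P'))$$
for rationals $r,r'$ and an integer $\ell$. By linear independence, $\theta(P')$ is $\theta(P)$ or its reverse. In the first case $q=p$. In the second, $q=\mathbf 1-p$, so the irrational number $p(C)$ equals $|C|/2$. Both are contradictions. ∎

### 4.3 Three agents with single-unit demands

Four is the smallest number of agents for which the single-unit impossibility holds. For two agents, the rule of Proposition 2 is SD-efficient. For three, we have the following.

**Theorem 5.** *For $n=3$ and $c=1$, some rule is anonymous, neutral, SD-efficient and weakly SD group-strategyproof.*

*Proof.* We write allocations in twelfths of the objects $x,y,z$. Up to renaming agents and objects, each profile occurs in exactly one line below, where dots stand for either completion of an order. The table defines an anonymous and neutral rule.

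| Profile | Allocations |
|---|---|
| x··, y··, z·· | (12,0,0), (0,12,0), (0,0,12) |
| xzy, xzy, y·· | (6,0,6), (6,0,6), (0,12,0) |
| xyz, xyz, y·· | (6,3,3), (6,3,3), (0,6,6) |
| xyz, xzy, y·· | (4,4,4), (8,0,4), (0,8,4) |
| xyz, xyz, xzy | (3,6,3), (3,6,3), (6,0,6) |
| xyz, xyz, xyz | (4,4,4), (4,4,4), (4,4,4) |

An assignment is SD-efficient if the relation "some agent prefers $o$ to $o'$ and has a positive share of $o'$" is acyclic (Bogomolnaia and Moulin, 2001). In each line this relation respects alphabetical order. So the rule is SD-efficient, and the three agents together cannot manipulate.

For smaller coalitions, we may assume by neutrality that some outsider reports xyz. The next table gives the allocation $E(S,R)$ of an agent who reports $R$ when the other two report xyz and $S$.

| $S\backslash R$ | xyz | xzy | yxz | yzx | zxy | zyx |
|---|---|---|---|---|---|---|
| xyz | 4,4,4 | 6,0,6 | 0,6,6 | 0,6,6 | 0,0,12 | 0,0,12 |
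| xzy | 3,6,3 | 3,3,6 | 0,8,4 | 0,8,4 | 0,4,8 | 0,4,8 |
| yxz | 6,3,3 | 8,0,4 | 3,6,3 | 0,8,4 | 0,0,12 | 0,0,12 |
| yzx | 6,3,3 | 8,0,4 | 4,4,4 | 0,6,6 | 0,0,12 | 0,0,12 |
| zxy | 6,6,0 | 4,4,4 | 0,12,0 | 0,12,0 | 3,3,6 | 0,4,8 |
| zyx | 6,6,0 | 4,4,4 | 0,12,0 | 0,12,0 | 4,4,4 | 0,6,6 |

With three objects, domination means at least as much of the best object and at most as much of the worst. No entry is strictly dominated, under its column's order, by another entry in its row. So no individual can manipulate.

A pair reporting $R$ and $S$ receives $E(S,R)$ and $E(R,S)$. An agent who holds all of his best object cannot gain. This leaves three cases.

*Both rank $x$ first.* Both need a positive share of $x$. The outcomes offering this give them (4,4,4) each, (3,3,6) each, (3,6,3) each, or (3,6,3) and (6,0,6).

- Two xyz agents each need at least 4 of $x$, so their outcome cannot change.
- Two xzy agents each need at most 3 of $y$, so their outcome cannot change.
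- In a mixed pair, the xzy agent cannot improve on (6,0,6).

*Exactly one ranks $x$ first.*

- If he has order xyz and holds (6,3,3), his only improvement is (6,6,0). This leaves his partner without any of his best object $y$.
- If he holds (8,0,4), he cannot improve.
- If he has order xzy and holds (4,4,4), his improvements are (6,0,6), (6,3,3) and (8,0,4). Each reduces his partner's share of his best object $z$ below 8.

*Both rank $y$ first, or both rank $z$ first.* Together they hold all of that object, so their shares of it must stay the same. The only possible change is between (3,6,3) each and (0,6,6) each in the case of $y$, and between (3,3,6) each and (0,6,6) each in the case of $z$. In either direction, the change increases their shares of their worst object. ∎

## 5 Conclusions

The table records when a weakly SD group-strategyproof rule with the listed properties exists.

| Fairness | Efficiency | Size | Exists |
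|---|---|---|---|
| anonymous, neutral | ex post | $n$ composite, or $c\ge3$, or $n=c=2$ | no |
| anonymous, neutral | unanimity | $n$ even and $c\ge2$, or $c$ above the least prime factor of $n$ | no |
| SD envy-free | unanimity | $c\ge2$ | no |
| anonymous, neutral, SD envy-free | unanimity | $c=1$ | yes |
| anonymous | ex post | $n=2$ | yes |
| anonymous, neutral | SD | $n=3$, $c=1$ | yes |

For anonymous, neutral and ex post efficient rules, two families of sizes are not settled here: $c=1$ with $n\ge5$ prime, and $c=2$ with $n$ an odd prime. We also leave open whether Theorem 2 extends to the remaining odd $n$ with $c\ge2$, and whether Theorems 1 and 2 need neutrality when there are more than two agents.
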